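# Tight Bounds on Multi-Versioning for Generalized Matrix Chains with Common Subexpressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Generalized Matrix Chain (GMC) is a product of structured matrices, some of them transposed or inverted. When the sizes are symbolic, a compiler can emit several variants (parenthesizations) and pick one at run-time. For a chain of length $n$, it is known that $n+1$ variants stay within a constant factor of the optimal number of floating-point operations (FLOPs), provided that no intermediate result is reused. We ask how many variants are needed when matrices repeat and identical subexpressions are computed only once. We answer up to constant factors, in the worst case over chains, for the kernel costs of López, Karlsson, and Bientinesi. If no matrix appears more than $r$ times, the best factor that $K\ge n+1$ variants can guarantee is $\Theta(1+\min\{r,\,n/\log(2K/n)\})$. With unrestricted repetition, polynomially many variants lose a factor of order $n/\log n$ even on some products of general matrices, and a polynomial-time procedure matches this bound on every chain. If instead the number of independent sizes is a constant $c\ge2$, then $\Theta((1+\log n/\log\rho)^{c-1})$ variants are necessary and sufficient to guarantee a factor $\rho\ge2$.

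## I. Introduction

Linear algebra expressions often mention the same matrix more than once. The product $HPH^T$ appears in the Kalman filter, and $(AA^T)^kA\Omega$ appears in randomized low-rank approximation [3]. Which intermediate results are worth reusing depends on the matrix sizes, and these are seldom known at compile-time.

López, Karlsson, and Bientinesi [1] compile GMCs with symbolic sizes by *multi-versioning*. Their generator emits a few variants of the chain, and a dispatch function runs the cheapest one once the sizes are known. They prove that a base set of at most $n+1$ *fanning-out* variants is within a constant factor of optimal for all sizes. They also let the user expand this set, which trades code size for performance. Their cost model leaves out common subexpressions.

Once common subexpressions are allowed, the guarantee is lost. Consider $(GH)^k$, where $G$ is $1\times s$ and $H$ is $s\times1$. Every fanning-out variant performs $\Omega(ks)$ FLOPs, whereas forming $GH$ once and raising it to the $k$th power takes $2s+O(\log k)$. For this chain the remedy is clear: add variants that form $GH$ or $HG$ first. It is natural to ask whether a modest expansion always suffices.

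**Definition 1 (Variant Budget Problem).** Let identical subexpressions be computed once, both in the generated variants and in the optimal one. Determine how many variants are needed so that, for all sizes, one of them is within a given factor of the optimal FLOP count.

This problem is different from that of finding a good variant for known sizes. We allow unlimited compile time and a perfect dispatch function, and restrict only the number of variants. Our results are worst-case bounds for the cost model of Section III:

- For chains of length at most $n$ in which no matrix appears more than $r$ times, the best factor achievable with $K\ge n+1$ variants is
$$\Theta\Big(1+\min\Big\{r,\ \frac{n}{\log(2K/n)}\Big\}\Big).$$
The base set already achieves $O(r)$. Hence, expanding it to as many as $n2^{n/r}$ variants improves the worst-case guarantee by no more than a constant factor.
- The upper bound is constructive. In polynomial time, it gives a set of variants that is within a factor $O(n/\log n)$ of optimal for all sizes. On some products of general matrices, no set of polynomial size is asymptotically better.
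- For chains with a fixed number $c\ge2$ of independent sizes, a factor $\rho\ge2$ requires $\Theta((1+\log n/\log\rho)^{c-1})$ variants, and this many suffice. Without reuse, $c$ variants give a constant factor at any length [1].

*Organization of the paper.* Section II reviews earlier work, and Section III fixes the model. Section IV constructs sets of variants, and Section V proves matching lower bounds. Section VI treats chains with few independent sizes. Section VII discusses the consequences and the limits of the results.

## II. Related Work

With known sizes and no reuse, an optimal parenthesization of a standard chain can be found in polynomial time [4], [5]. Barthels et al. [6] extended the dynamic programming algorithm to GMCs. Chandra [7] showed that, for standard chains, fanning out from the smallest size costs less than twice the optimum.

For symbolic sizes, the closest works are [1] and its predecessor [2]. The latter shows that a standard chain of $n\ge4$ distinct matrices needs all $n+1$ fanning-out variants for any finite guarantee. Our Lemma 1 adapts the charging argument of [7], [2], [1].

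Common subexpressions have been studied for known sizes. Linnea [8] searches for them, and Psarras et al. [9] prove that their optimal elimination is NP-complete for an associative and commutative operator. When all matrices are general and of the same order, optimal reuse in a chain amounts to finding a smallest binary grammar for a word [10]. In text compression, it is standard to fix a dictionary first and then find a cheapest parse by dynamic programming [11], [12]. We borrow this idea in Section IV.

A set of variants with a guarantee is an *approximation set* in the sense of multi-objective and parametric optimization. Papadimitriou and Yannakakis [13] and Helfrich et al. [14] build such sets from geometric grids, and our Lemma 4 is of this kind. Treating every cubic monomial in $c$ sizes as a separate parameter would give a grid of dimension $\binom{c+2}{3}-1$. We work in dimension $c-1$ and prove that this exponent cannot be lowered.

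We know of no earlier bounds on the number of variants when sizes are symbolic and subexpressions are shared.

## III. Chains with Common Subexpressions

### A. Chains and instances

A *chain* is a word $x_1x_2\cdots x_n$ with $n\ge2$. Each *factor* $x_i$ is a named matrix, possibly transposed and/or inverted, with the features allowed in [1]. By a *general* matrix we mean one with no structure and no further property. The *multiplicity* of a chain is the largest number of times that one matrix appears in it.

The factor $x_i$ lies between the *positions* $i-1$ and $i$ and has size $q_{i-1}\times q_i$. Square matrices and repeated matrices force some sizes to be equal. These equalities partition the positions into $n_{\rm c}\le n+1$ *classes*, one for each independent size. An *instance* $\boldsymbol q$ assigns a positive integer to each class.

### B. Expressions and variants

An *expression* is either a factor or an *association* $(YZ)$ of two expressions, called its *operands*. Its *length* is its number of factors. A *variant* is an expression whose factors spell the chain.

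We view a variant as a binary tree. Each internal node involves three positions: its two ends and the point where its operands meet. Several nodes may carry the same subexpression, in which case they cover disjoint parts of the chain. In particular, a subexpression that contains a matrix appearing only once in the chain is carried by only one node.

### C. Cost functions

Kernels are assigned by the rules of [1, Sec. IV]. These rules work bottom-up, so the FLOP count $\phi(X)$ of the kernel for an association $X$ depends only on $X$ and the instance.

We call an operand a *dense inverse* if it is held as the inverse of a non-triangular matrix, either as an input or through a propagated inversion. A dense inverse is square. For an association of an $a\times b$ operand with a $b\times d$ operand, let
$$\psi=\begin{cases}abd+b^3&\text{if an operand is a dense inverse,}\\ abd&\text{otherwise.}\end{cases}$$
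We need only three facts from [1, Table I].

- **(K1)** $\psi/3\le\phi\le2\psi$.
- **(K2)** $\phi$ is a sum of cubic monomials in the sizes. Its coefficients are at least $1/3$ and add up to at most $8/3$.
- **(K3)** If both operands are general or symmetric and neither is inverted, then $\phi=2abd$ and the result is again of this kind. If one operand is general and the other is the inverse of a symmetric positive-definite (SPD) matrix, then $\phi=2abd+b^3/3$ and the result is general and not inverted.

To verify (K1), note that an association without a dense inverse is a product or a triangular solve, and costs between $abd/3$ and $2abd$. With a dense inverse, there are two cases. Either the cost is $2abd+b^3/3$ or $2abd+2b^3/3$, or both operands are square and the cost lies between $b^3$ and $8b^3/3$.

In [1], the cost of a variant is the sum of $\phi$ over its $n-1$ internal nodes. We instead pay once for each distinct association:
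$$S(A,\boldsymbol q):=\sum_{\text{distinct associations }X\text{ of }A}\phi(X),\qquad S^*(\boldsymbol q):=\min_A S(A,\boldsymbol q).$$
The two costs agree when no matrix repeats. Nothing else is changed. In particular, each solver call performs its own factorization, and identities such as $MM^{-1}=I$ are not used.

The *ratio* of a set $\mathcal Z$ of variants is
$$R(\mathcal Z):=\sup_{\boldsymbol q}\ \min_{Z\in\mathcal Z}\frac{S(Z,\boldsymbol q)}{S^*(\boldsymbol q)}.$$
In the terminology of [1], this is one plus the total penalty, measured with $S$. We study two quantities:

- $R^*(n,r,K)$ is the least $\rho$ such that every chain of length at most $n$ and multiplicity at most $r$ has a set of at most $K$ variants with ratio at most $\rho$.
- $K^*(n,c,\rho)$ is the least $K$ such that every chain of length at most $n$ with at most $c$ classes has a set of at most $K$ variants with ratio at most $\rho$.

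## IV. From Dictionary to Code Variant

Our variants first compute a few subexpressions and then fan out over the results. We begin with the cost of fanning out.

A *tiling around position $m$* is a sequence of expressions, called *blocks*, that together spell the chain, such that no block has $m$ in its interior. Its *fanning-out variant* joins the blocks before $m$ from right to left and the blocks after $m$ from left to right. If $0<m<n$, it then associates the two results. The base set $\mathcal E_{\rm s}$ of [1] is obtained by taking single factors as blocks and one position $m$ from each class.

Fix an instance and let $\mu=\min_iq_i$. The *weight* of an $a\times b$ expression $Y$ is $\omega(Y)=b^3$ if $Y$ is a dense inverse, and $\omega(Y)=\mu ab$ otherwise. By (K1),
$$\omega(Y)\le3\phi(X)\quad\text{whenever $Y$ is an operand of $X$.}\tag{1}$$
Every association has two operands, so every variant $A$ satisfies
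$$\sum_{\text{distinct proper subexpressions }Y\text{ of }A}\omega(Y)\le6S(A,\boldsymbol q).\tag{2}$$
For a tiling $\tau$, let $\omega(\tau)$ be the sum of the weights of its blocks, with repetitions counted.

**Lemma 1.** *Let $q_m=\mu$ and let $\tau$ be a tiling around $m$. The associations that join the blocks in its fanning-out variant cost at most $4\omega(\tau)+12S^*(\boldsymbol q)$.*

*Proof.* Consider an association that joins a block $B$ to a partial result $Y$ whose far end is $m$. Each block takes the role of $B$ at most once.

If $B$ is a dense inverse of order $b$, then $\psi=\mu b^2+b^3\le2\omega(B)$. Otherwise, $\psi\le\omega(B)+\mu^3\le2\omega(B)$, because $Y$ can be a dense inverse only if it is $\mu\times\mu$. In both cases, $\phi\le4\omega(B)$.

If $0<m<n$, there is one more association. Its inner size is $\mu$, so it has $\psi\le2\mu q_0q_n$ and costs at most $4\mu q_0q_n$. The root of any variant costs at least $\mu q_0q_n/3$, and hence $4\mu q_0q_n\le12S^*(\boldsymbol q)$. ∎

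For a chain of multiplicity at most $r$, inequality (2) applied to an optimal variant shows that the tiling by single factors has weight at most $6rS^*(\boldsymbol q)$. Therefore,
$$R(\mathcal E_{\rm s})\le24r+12.\tag{3}$$

To do better, we must anticipate which subexpressions an optimal variant uses often. There are few possibilities, since frequently used subexpressions have small total length. We cannot afford to list where each of them is used. Instead, we list coarse approximations of their weights and recover a good tiling from those.

Fix an integer $D$ with $1\le D<n$, and let $t=n/D$.

- An expression is *eligible* if the word it spells occurs at least $t$ times in the chain.
- A *dictionary* $\mathcal F$ consists of all subexpressions, factors included, of a possibly empty set of eligible expressions of total length at most $D$. Thus $|\mathcal F|\le2D$.
- A *price list* $\pi$ assigns non-negative integers with sum at most $D$ to the members of $\mathcal F$. Factors outside $\mathcal F$ have price zero. The price $\pi(\tau)$ of a tiling is the sum of the prices of its blocks.

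> **Algorithm 1.** $\mathcal Z=\mathtt{DictionarySet}(x_1\cdots x_n,\,D)$
>
> 1. Set $\mathcal Z\gets\emptyset$ and choose one position from each class.
> 2. For each chosen position $m$, each dictionary $\mathcal F$, and each price list $\pi$:
>    - Among the tilings around $m$ whose blocks are single factors or members of $\mathcal F$, find one of least price.
>    - Add its fanning-out variant to $\mathcal Z$.
> 3. Return $\mathcal Z$.

The algorithm never looks at an instance. Even so, its output is good on all of them.

**Theorem 1.** *For every chain of length $n$ and every integer $D$ with $1\le D<n$, Algorithm 1 runs in time $2^{O(D)}n^{O(1)}$ and returns a set with*
$$|\mathcal Z|\le n_{\rm c}\,70^D\qquad\text{and}\qquad R(\mathcal Z)\le61\,n/D.$$

*Proof.* *Step 1: Size of the set.* At most $n/t=D$ words of a given length $\ell$ occur $t$ or more times. Each has at most $4^{\ell-1}$ parenthesizations. Summing $8^{D-(\text{total length})}$ over all sets of eligible expressions, we find that the number of dictionaries is at most
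$$8^D\prod_{\ell\ge1}\big(1+8^{-\ell}\big)^{D4^{\ell-1}}\le8^De^{D/4}.$$
Each dictionary has at most $\binom{3D}{D}\le(27/4)^D$ price lists. The bound on $|\mathcal Z|$ follows from $54e^{1/4}<70$. A cheapest tiling is a shortest path from $0$ to $n$ in an acyclic graph on the positions, which gives the running time.

*Step 2: The right iteration.* Fix an instance $\boldsymbol q$, an optimal variant $A$ with cost $V=S^*(\boldsymbol q)$, and a chosen position $m$ with $q_m=\mu$. Call a subexpression *frequent* if at least $t$ nodes of $A$ carry it. Let $\mathcal F$ be the set of frequent subexpressions.

A subexpression of a frequent expression is frequent. The nodes that carry the maximal members of $\mathcal F$ cover disjoint parts of the chain. These members are therefore eligible and have total length at most $n/t=D$, so $\mathcal F$ is a dictionary.

Since $t>1$, the root is not frequent. By (2), the weights in $\mathcal F$ add up to at most $6V$. With $u=6V/D$, the function $\pi(Y)=\lfloor\omega(Y)/u\rfloor$ on $\mathcal F$ is thus a price list. Let $\tau$ be the tiling that the algorithm finds for $m$, $\mathcal F$, and $\pi$.

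*Step 3: A reference tiling.* Mark an internal node of $A$ if its subexpression is not frequent or if it has $m$ in its interior. The root is marked, and so is every ancestor of a marked node. The unmarked children of marked nodes therefore form a tiling $\tau_0$ around $m$. Its blocks are single factors or members of $\mathcal F$.

An association that is not frequent is carried by fewer than $t$ nodes. A frequent one is carried by at most one marked node, because the nodes with $m$ in their interior lie on a path. The marked nodes thus cost at most $tV$, with repetitions counted. By (1), $\omega(\tau_0)\le6tV$.

*Step 4: Comparison.* A factor outside $\mathcal F$ occurs in no member of $\mathcal F$, so each of its appearances is a block of both $\tau$ and $\tau_0$. Let $\omega_0$ be the total weight of these blocks. A tiling has at most $n$ blocks, and $un=6tV$. Hence,
$$\omega(\tau)\le\omega_0+u\,\pi(\tau)+un\le\omega_0+u\,\pi(\tau_0)+6tV\le\omega(\tau_0)+6tV\le12tV.$$
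All associations inside the blocks of $\tau$ are associations of $A$, so together they contribute at most $V$. By Lemma 1, the fanning-out variant of $\tau$ costs at most $V+48tV+12V\le61tV$. ∎

Taking $D=\lceil\log_2n\rceil$ gives ratio $O(n/\log n)$ in polynomial time.

## V. Limits of Variant Selection

We now show that the exponential growth in Theorem 1 is unavoidable. Our chains consist of $g$ sections, and each section offers two ways to reuse a product. One bit of the instance decides which way is cheap. Choosing the wrong way is expensive, and so is choosing neither. The following lemma turns this situation into a count. We write $\operatorname{dist}$ for the Hamming distance.

**Lemma 2.** *Let $k,U>0$. Suppose that instances $\boldsymbol q^\sigma$, $\sigma\in\{0,1\}^g$, satisfy $S^*(\boldsymbol q^\sigma)\le gU$ and*
$$S(A,\boldsymbol q^\sigma)+S(A,\boldsymbol q^{\sigma'})\ge\tfrac15\,kU\operatorname{dist}(\sigma,\sigma')\tag{4}$$
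*for all variants $A$ and all $\sigma,\sigma'$. Then each variant is within a factor $k/40$ of optimal on at most $e^{-g/8}2^g$ of these instances.*

*Proof.* If $A$ is within that factor on both $\boldsymbol q^\sigma$ and $\boldsymbol q^{\sigma'}$, the left side of (4) is at most $kgU/20$. Hence $\operatorname{dist}(\sigma,\sigma')\le g/4$. By Hoeffding's inequality [15], a Hamming ball of radius $g/4$ contains at most $e^{-g/8}2^g$ points. ∎

The first construction has no structure, transposition, or inversion.

**Theorem 2.** *Let $g\ge1$ and $k\ge2$ be integers, and let $F_j,G_j,H_j,F'_j$ be distinct general matrices. For the chain*
$$\prod_{j=1}^gF_j\,(G_jH_j)^k\,F'_j,\tag{5}$$
*every set with ratio at most $k/40$ contains at least $e^{g/8}$ variants.*

*Proof.* In the instance $\boldsymbol q^\sigma$, each $F_j$ has one row and each $F'_j$ has one column. The matrix $G_j$ is $1\times k$ if $\sigma_j=0$, and $k\times1$ if $\sigma_j=1$. This determines all sizes.

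If $\sigma_j=0$, compute $G_jH_j$ with $2k$ FLOPs, which leaves $k+2$ blocks in section $j$. If $\sigma_j=1$, compute $F_jG_j$, $H_jG_j$, and $H_jF'_j$ with $6k$ FLOPs, which leaves $k+1$ blocks. All blocks are $1\times1$, so joining them costs at most two FLOPs per block. Thus $S^*(\boldsymbol q^\sigma)\le gU$ with $U=10k$.

Now fix a variant and an index $j$ with $\sigma_j\ne\sigma'_j$. The $k$ leaves $G_j$ have $k$ different parents.

**Case I:** One of the parents lies within $(G_jH_j)^k$. Its three sizes are the two sizes of $G_j$, one of them taken twice. On one of the two instances, it costs $2k^2$.

**Case II:** Every parent contains $F_j$ or $F'_j$. These matrices appear only once, so the parents carry $k$ distinct associations. Each costs at least $2k$.

In both cases, the associations with operand $G_j$ contribute at least $2k^2=kU/5$ to the left side of (4). No association is counted for two indices, since no two of the factors $G_j$ are adjacent. Hence (4) holds. By Lemma 2, covering all $2^g$ instances takes at least $e^{g/8}$ variants. ∎

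Given $n$, $r$, and $K\ge2$, take $g=\lfloor8\ln K\rfloor+1$ and $k=\min\{r,\lfloor n/(3g)\rfloor\}$. If $k\ge2$, the chain (5) has length at most $n$, and any $K$ of its variants have ratio above $k/40$. Since every ratio is at least one, products of general matrices already force a ratio $\Omega(1+\min\{r,n/\log K\})$. This matches Section IV whenever $K\ge n^2$.

For smaller $K$, we must also account for the factor $n_{\rm c}$ in Theorem 1. The next construction forces each variant to commit to the position of the smallest size as well.

**Lemma 3.** *For all integers $g\ge1$ and $k\ge3$, there is a chain of length $5gk$ and multiplicity $k$ for which every set with ratio at most $k/40$ contains at least $gk\,e^{g/8}$ variants.*

*Proof.* Consider
$$\prod_{j=1}^g\prod_{i=1}^kG_jP_j^{-1}H_jF_{j,i}F'_{j,i},$$
where the $P_j$ are SPD, all other matrices are general, and different symbols denote different matrices. Call the position between $F_{j,i}$ and $F'_{j,i}$ a *gate*. Each of the $gk$ gates is a class of its own.

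Let $s$ be a large integer. For a gate $m$ and $\sigma\in\{0,1\}^g$, define the instance $\boldsymbol q^{m,\sigma}$ as follows.

- Gate $m$ has size $1$, and every other gate has size $gks$.
- Every $P_j$ has order $s$, and the last position has size $s$.
- If $\sigma_j=0$, then $G_j$ has $s$ rows and $H_j$ has $ks$ columns. If $\sigma_j=1$, these two numbers are exchanged.

For each $j$, compute $G_jP_j^{-1}$ if $\sigma_j=0$ and $P_j^{-1}H_j$ if $\sigma_j=1$. By (K3), this costs $7s^3/3$ per index $j$ and leaves only general blocks. Fanning out from $m$ then costs at most $10gk(gks)^2$. For $s$ large enough, $S^*(\boldsymbol q^{m,\sigma})\le gU$ with $U=3s^3$.

Fix $m$, a variant, and an index $j$ with $\sigma_j\ne\sigma'_j$. Consider the parents of the $k$ leaves $P_j^{-1}$. If one of them is $(G_jP_j^{-1})$ or $(P_j^{-1}H_j)$, it costs more than $2ks^3$ on one of the two instances. Otherwise, each parent contains a matrix that appears only once. The parents then carry $k$ distinct associations, and by (K1) each costs at least $s^3/3$ on both instances. In either case, the contribution to (4) is at least $2ks^3/3\ge kU/5$. No two inverted factors are adjacent, so these contributions add up over $j$. Lemma 2 therefore applies for each fixed $m$.

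Finally, let $A$ be within a factor $k/40$ of optimal on some $\boldsymbol q^{m,\sigma}$. Its cost there is at most $3gks^3/40<gks^3/3$. For a gate $p\ne m$, the parent of the leaf $x_p$ involves $p-1$, $p$, and a third position. The third position must be $m$, since otherwise this association alone costs at least $gks^3/3$. For any other gate $m'$, we can choose a gate $p\notin\{m,m'\}$. It follows that $A$ is not within a factor $k/40$ on any $\boldsymbol q^{m',\sigma'}$.

Each variant thus covers at most $e^{-g/8}2^g$ of the $gk\,2^g$ instances. ∎

We can now determine $R^*$. For $n\ge4$ and $K\le n$ it is infinite [2], so we assume $K\ge n+1$.

**Theorem 3.** *For all integers $n\ge2$, $1\le r\le n$, and $K\ge n+1$,*
$$R^*(n,r,K)=\Theta\Big(1+\min\Big\{r,\ \frac{n}{\log(2K/n)}\Big\}\Big),$$
*where the implied constants are absolute.*

*Proof.* For the upper bound, (3) gives ratio $O(r)$. Let $D=\lfloor\log_{70}(K/(n+1))\rfloor$, so that $\log(2K/n)=O(D+1)$. It remains to achieve ratio $O(1+n/(D+1))$. If $D=0$, this follows from (3) and $r\le n$. If $D$ is at least the length of the chain, then $K\ge4^D$ and we can generate all variants. In the remaining case, Theorem 1 applies.

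For the lower bound, let
$$g_0=\lfloor8\ln(10K/n)\rfloor+1,\qquad k=\min\{r,\lfloor n/(5g_0)\rfloor\}.$$
Since $g_0=\Theta(\log(2K/n))$, it suffices to show that $R^*=\Omega(1+k)$. This is trivial for $k\le2$. For $k\ge3$, let $g=\lfloor n/(5k)\rfloor$. Then $g\ge g_0$ and $n/10\le gk\le n/5$, so $gk\,e^{g/8}>K$. By Lemma 3, $R^*>k/40$. ∎

## VI. Chains with Few Independent Sizes

The chains of Section V have many classes. In contrast, $(AA^T)^kA\Omega$ has three classes for every $k$. In this section the number $c\ge2$ is fixed, and implied constants may depend on it. We start with the upper bound.

**Lemma 4.** *For $n\ge2$ and $\rho\ge2$, we have $K^*(n,c,\rho)=O\big((1+\log n/\log\rho)^{c-1}\big)$.*

*Proof.* Let $\beta=\rho^{1/3}>5/4$ and $J=1+\lceil\log_\beta(90n)\rceil=O(1+\log n/\log\rho)$. The *signature* of an instance $\boldsymbol q$ records whether $f(\boldsymbol q)\ge\beta^jh(\boldsymbol q)$, for all cubic monomials $f,h$ in the class sizes and all integers $0\le j\le J$.

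Take as coordinates the logarithms of the ratios of the class sizes to the first one. There are at most $c-1$ coordinates, and each non-trivial comparison defines a half-space. An arrangement of $O(J)$ hyperplanes in $\mathbb R^{c-1}$ has $O(J^{c-1})$ faces [16], so there are $O(J^{c-1})$ signatures. For each signature that occurs, select one instance and one variant that is optimal on it.

Let $\boldsymbol q'$ be any instance, and let $A'$ be optimal on it. Let $\boldsymbol q$ and $A$ be the instance and the variant selected for its signature. Among the monomials that occur in $S(A,\cdot)$ or $S(A',\cdot)$, let $f$ be one that is largest at $\boldsymbol q$. By the comparisons with $j=0$, it is also largest at $\boldsymbol q'$. For every occurring monomial $h$, the values of $h/f$ at $\boldsymbol q$ and at $\boldsymbol q'$ are either within a factor $\beta$ of each other or both at most $\beta^{-J}$.

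Write $\hat S=S/f$ and $\eta=3n\beta^{-J}$. By (K2), the coefficients of the cost of a variant add up to less than $3n$. Hence,
$$\hat S(A,\boldsymbol q')\le\beta\hat S(A,\boldsymbol q)+\eta\le\beta\hat S(A',\boldsymbol q)+\eta\le\beta^2\hat S(A',\boldsymbol q')+2\beta\eta.$$
The choice of $J$ gives $2\beta\eta\le1/15$. Moreover, $\hat S(A,\boldsymbol q')\ge\hat S(A',\boldsymbol q')$, and by (K2) one of these two numbers is at least $1/3$. Thus $2\beta\eta\le\hat S(A,\boldsymbol q')/5$, and
$$S(A,\boldsymbol q')\le\tfrac54\beta^2S(A',\boldsymbol q')\le\rho\,S^*(\boldsymbol q').\qquad∎$$

For a matching lower bound, all $c-1$ size ratios must matter at the same time. We achieve this with long products of large matrices, which we call cores. A core can be multiplied out starting from any of the $c$ sizes. Starting from a smaller size is cheaper, but the result can be reused less often.

**Lemma 5.** *Let $\rho\ge2$, let $\lambda=10c\lceil\rho\rceil$, and let $L\ge1$ be an integer. There is a chain of general and symmetric matrices, with $c$ classes and length at most $\lambda^{5cL+2}$, for which every set with ratio at most $\rho$ contains at least $\binom{\lfloor L/c\rfloor+c-1}{c-1}$ variants.*

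*Proof.* *Step 1: The chain.* Let $\mathcal Y$ be the set of integer vectors $z$ with $0=z_0\le z_1\le\dots\le z_{c-1}\le L$. We write $\Sigma z$ for the sum of the entries of a vector. For $z\in\mathcal Y$, define
$$\tilde z_i=cz_i-\Sigma z,\qquad\nu_i(z)=\lambda^{cz_i},\qquad a_z=\lambda^{3cL+1-\Sigma z}.$$
We write $\nu_i$ when $z$ is clear. Note that $\nu_0=1$ and that $\nu_{i-1}$ divides $\nu_i$.

The sizes are called $p_0,\dots,p_{c-1}$, and a position of size $p_i$ has *level* $i$. We use the following distinct matrices:

- For each level $i$, a symmetric matrix $W_i$ of order $p_i$.
- For $1\le i\le c-1$ and $e\ge0$, general *connectors* $F_{i,e}$ of size $p_i\times p_{i-1}$ and $G_{i,e}$ of size $p_{i-1}\times p_i$.
- For each $z\in\mathcal Y$, a collection of $a_z$ symmetric matrices of order $p_0$. Their product is the *core* $C_z$.

Define words recursively by
$$w_{z,e,0}=W_0C_zW_0,\qquad w_{z,e,i}=W_i\,F_{i,\,e\bmod\nu_i}\;w_{z,e,i-1}\;G_{i,\,e\bmod\nu_i}\,W_i.$$
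The chain is the concatenation, in any order, of the *phrases* $w_{z,e,c-1}$ for $z\in\mathcal Y$ and $0\le e<\nu_{c-1}(z)$.

Every position lies inside a core or next to some $W_i$, so the classes are exactly the $c$ levels. There are at most $(L+1)^{c-1}\lambda^{cL}\le\lambda^{2cL}$ phrases. A phrase has fewer than $a_z+4c\le2a_z$ factors. The length of the chain is therefore at most $\lambda^{5cL+2}$.

*Step 2: The instances.* For each $y\in\mathcal Y$ whose entries are all divisible by $c$, let $\boldsymbol q^y$ be the instance with $p_i=\lambda^{c(L-y_i)}$. There are $\binom{\lfloor L/c\rfloor+c-1}{c-1}$ such instances. We show that no variant is within a factor $\rho$ of optimal on two of them.

In each instance, $p_0$ is the largest size. With $U_y=p_0^3a_y$, the definitions give
$$a_z\,\nu_i(z)\,p_i\,p_0^2=U_y\,\lambda^{\tilde z_i-\tilde y_i}\quad\text{on }\boldsymbol q^y.\tag{6}$$

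*Step 3: The optimal cost.* Fix $y$. For each $z\in\mathcal Y$, choose a level $i$ that minimizes $z_i-y_i$, and set $\delta_j=(z_j-y_j)-(z_i-y_i)\ge0$. Then $\tilde z_i-\tilde y_i=-\Sigma\delta$.

The word $w_{z,e,i}$ depends on $e$ only through $e\bmod\nu_i$. Evaluate these $\nu_i$ words from left to right. Each needs fewer than $2a_z$ associations, and each association costs at most $2p_ip_0^2$. By (6), the cost for $z$ is at most $4U_y\lambda^{-\Sigma\delta}$.

The vector $\delta$ determines $z$, because $z_j=y_j+\delta_j-\delta_0$. Summing over all non-negative integer vectors $\delta$ bounds the cost for all $z$ by $4U_y(1-1/\lambda)^{-c}\le8U_y$.

At most $4c$ blocks per phrase remain. Joining them in any order costs at most $8c\lambda^{2cL}p_0^3\le U_y$. Therefore,
$$S^*(\boldsymbol q^y)\le9U_y.\tag{7}$$

*Step 4: The cost of an arbitrary variant.* Fix a variant $A$, a vector $z\in\mathcal Y$, and a factor $x$ of $C_z$. This factor appears once in each of $\nu_{c-1}$ phrases. The parent of such a leaf involves the two positions of $x$ and a third position. Let $N_i(x)$ be the number of distinct associations with operand $x$ whose third position has level $i$. Each of them costs $2p_ip_0^2$.

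To reach a position of level $i\ge1$ from the core of phrase $e$, the other operand must contain the connector $F_{i,\,e\bmod\nu_i}$ or $G_{i,\,e\bmod\nu_i}$ of that phrase. Among its connectors with first index $i$, this is the one nearest to $x$. The association therefore determines $e\bmod\nu_i$, and at most $\nu_{c-1}/\nu_i$ of the parents carry it. The same bound is trivial for $i=0$. There are $\nu_{c-1}$ parents in all, so $\sum_iN_i(x)/\nu_i\ge1$.

Let $\theta_i=\sum_{x\in C_z}N_i(x)/(a_z\nu_i)$. Then $\sum_i\theta_i\ge1$, and the $\theta_i$ do not depend on the instance. An association is counted for at most two factors $x$. By (6), every instance $\boldsymbol q^y$ satisfies
$$S(A,\boldsymbol q^y)\ge\sum_{x\in C_z}\sum_iN_i(x)\,p_ip_0^2=U_y\sum_i\theta_i\,\lambda^{\tilde z_i-\tilde y_i}.\tag{8}$$

*Step 5: Separating two instances.* Let $\boldsymbol q^y$ and $\boldsymbol q^{y'}$ be two of our instances, with $y\ne y'$. Set
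$$v_i=\min\{\tilde y_i,\tilde y'_i\},\qquad z_i=(v_i-v_0)/c.$$
The $v_i$ are non-decreasing and divisible by $c$. By symmetry, we may assume $v_0=\tilde y_0$. Then $z_{c-1}\le(\tilde y_{c-1}-\tilde y_0)/c=y_{c-1}\le L$, so $z\in\mathcal Y$.

The vectors $\tilde y$ and $\tilde y'$ are different, and both have sum zero. Hence $\Sigma v$ is a negative multiple of $c$, and
$$\tilde z_i=v_i-\Sigma v/c\ge v_i+1\quad\text{for all }i.$$
For each $i$, one of the exponents $\tilde z_i-\tilde y_i$ and $\tilde z_i-\tilde y'_i$ is thus at least $1$. Applying (8) with this $z$ to both instances, we get
$$\frac{S(A,\boldsymbol q^y)}{U_y}+\frac{S(A,\boldsymbol q^{y'})}{U_{y'}}\ge\lambda>18\rho.$$
By (7), $A$ is not within a factor $\rho$ of optimal on both. ∎

The two lemmas determine $K^*$.

**Theorem 4.** *Fix $c\ge2$. For all $n\ge2$ and $\rho\ge2$,*
$$K^*(n,c,\rho)=\Theta\Big(\Big(1+\frac{\log n}{\log\rho}\Big)^{c-1}\Big),$$
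*where the implied constants depend only on $c$.*

*Proof.* Lemma 4 is the upper bound. For the lower bound, let $\lambda$ be as in Lemma 5, so that $\log\lambda=\Theta(\log\rho)$. Let $L=\lfloor(\log_\lambda n-2)/(5c)\rfloor$. If $L<1$, then $\log n/\log\rho=O(1)$ and the claim follows from $K^*\ge1$. Otherwise, Lemma 5 gives a chain of length at most $n$ that needs $\Omega((L+1)^{c-1})$ variants, and $L+1=\Omega(1+\log n/\log\rho)$. ∎

In particular, even with two independent sizes, no number of variants that is independent of $n$ can guarantee a constant ratio on all chains.

## VII. Conclusions

We determined, up to constant factors, the worst-case trade-off between the number of variants and the FLOP guarantee for GMCs with common subexpressions. Two parameters tell a compiler what it can promise. If the multiplicity is bounded, the base set of [1] keeps a constant ratio. If the number of independent sizes is bounded, polylogarithmically many variants achieve a constant ratio. If neither is bounded, a constant ratio can require $2^{\Omega(n)}$ variants, even when GEMM is the only kernel.

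The results have several limits. They concern FLOPs rather than execution time. The constants are not optimized, so the lower bounds take effect only on long chains. For $K<n^2$, our proof that Theorem 3 is tight uses the fact that the solvers of [1] factor their coefficient matrix at every call. Theorem 2 and Lemma 5 involve no solvers. Lemma 4 needs an optimal variant for each selected instance, and we do not claim that these can be found in polynomial time.

Finally, our lower bounds count whole variants and do not bound the size of code that branches internally. On the instances used for the chain (5), one conditional per section achieves the cost bound $10gk$ from the proof of Theorem 2. This suggests that a compiler for expressions with repeated operands should dispatch on subexpressions. How much code such a compiler needs remains open.
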